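\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}[1]{\medskip\noindent{\sc Proof of #1.}}{\hfill$\square$\medskip}

\def\R{{\mathbb R}}\def\E{{\mathbb E}}\def\P{{\mathbb P}}\def\ind{{\mathbb I}}
\def\tr{\mathop{\rm tr}}\def\polylog{{\rm polylog}}\def\eps{\epsilon}
\def\bB{\boldsymbol B}\def\bG{\boldsymbol G}\def\bS{\boldsymbol S}
\def\bT{\boldsymbol T}\def\bV{\boldsymbol V}\def\bW{\boldsymbol W}
\def\bX{\boldsymbol X}\def\bY{\boldsymbol Y}\def\bZ{\boldsymbol Z}
\def\bDelta{\boldsymbol\Delta}
\def\calH{{\cal H}}\def\calI{{\cal I}}\def\calP{{\cal P}}
\def\calQ{{\cal Q}}\def\calR{{\cal R}}
\def\scrS{{\mathscr S}}\def\scrN{{\mathscr N}}\def\scrP{{\mathscr P}}
\def\scrM{{\mathscr M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\un}[1]{\|#1\|_{\rm u}}
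\newcommand{\hs}[1]{\|#1\|_{\rm HS}}

\begin{document}

\title{A Bernstein Inequality for Tensors\\ and Tensor Recovery in Any Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Much of the theory of low-rank matrix recovery rests on the matrix Bernstein
inequality. Higher order tensors have had no comparable tool: the known bounds
for their spectral norm either require special structure, such as independent
entries, or can lose powers of the dimension. We show that, for tensors of every
order, a sum of independent centered tensors has the same expected spectral norm
as the Gaussian tensor with its covariance, up to logarithmic factors and the
largest matrix norm of an unfolded summand. The upper bound extends to
martingales and has exponential tails. Together with a bound for Gaussian tensors
of arbitrary covariance, this gives an explicit Bernstein--Freedman inequality
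whose logarithmic powers do not depend on the order. As a consequence, nuclear
norm minimization recovers an incoherent low-rank tensor from random coefficients
in any orthonormal basis. For third order tensors, the sample size decreases from
$d^{3/2}$ to $d$, up to logarithmic factors, as the basis elements move away from
rank one, and this dependence on the basis is sharp.
\end{abstract}
\newpage

\section{Introduction}

Suppose that a $k$th order tensor $\bT\in\R^{d_1\times\cdots\times d_k}$ has low
rank, and that we observe $n$ of its coefficients, chosen at random, in some
orthonormal basis. Write $d=d_1+\cdots+d_k$ and $D=d_1\cdots d_k$. We would like
to know how large $n$ must be for $\bT$ to be the tensor of least nuclear norm
with these coefficients. The answer depends on the spectral norm
$$
\|\bS\|=\max_{\|x_1\|=\cdots=\|x_k\|=1}\ip{\bS}{x_1\otimes\cdots\otimes x_k}
$$
of certain sums $\bS=\bZ_1+\cdots+\bZ_n$ of independent centered tensors. The
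same quantity governs tensor sparsification, the estimation of higher moments and
the spectral gap of random hypergraphs.

When $k=2$, such sums are controlled by the matrix Bernstein and Freedman
inequalities. See, e.g., Tropp (2011, 2012). These require only a variance and a
bound on each summand, and they make no reference to coordinates. Inequalities
of this kind allowed Gross (2011) to extend matrix completion to every basis.
More recently, Brailovskaya and van Handel (2024) showed that a sum of small
independent matrices has nearly the spectrum of the Gaussian matrix with the same
covariance.

When $k\ge3$, much less is known. Yuan and Zhang (2016) proved that about
$d^{3/2}$ entries suffice to complete an incoherent third order tensor of bounded
rank. They identified the lack of Bernstein and martingale inequalities for
tensors as a principal obstacle, and overcame it by a combinatorial argument
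about tensors with sparse support. The theory for independent or independently
sampled entries has since become quite precise. See Nguyen, Drineas and Tran
(2015), Boedihardjo (2024), Lucca and Pesenti (2026), Zhou and Zhu (2026), Lin and
Lu (2026), and Dai and Wang (2026). These results are tied to the canonical basis.
Dependent entries are allowed in the bounds of Lata{\l}a (2006), Bandeira et al.\
(2024) and Aden-Ali (2025) for Gaussian and subgaussian series. Those bounds,
however, involve Hilbert-Schmidt norms and can lose powers of $d$. For a third
order tensor with $d^{3/2}$ random signs in random positions, for instance,
Theorem 1.6 of Bandeira et al.\ gives $d^{1/4}$, whereas the norm is at most
polylogarithmic.

We prove here a general inequality with only logarithmic losses. Let $X^{(j)}$ be
the matrix whose columns are the mode-$j$ fibers of $\bX$, and define the
unfolding norm
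$$
\un{\bX}=\max_{1\le j\le k}\|X^{(j)}\|.
$$
Suppose that $\un{\bZ_i}\le L$, and let $\bG$ be the centered Gaussian tensor with
the covariance of $\bS$. Our main result is that
\begin{equation}\label{eq:intro1}
\frac{\E\|\bG\|}{C_k\log^2d}-L\ \le\ \E\|\bS\|\ \le\ C_k\big(\E\|\bG\|+L\big)\log^3d .
\end{equation}
The summands may be dense, of full rank, and have arbitrarily dependent entries.
The upper bound also holds for martingales. Note that only the individual
summands are unfolded. Unfolding their sum can cost a power of $d$.

We then bound $\E\|\bG\|$ in terms of two variance parameters and obtain
\begin{equation}\label{eq:intro2}
\|\bS\|\le(\sigma+\tau+L)\,\polylog(d)
\end{equation}
with high probability. Here $\sigma$ is the tensor analogue of the matrix
variance parameter, and $\tau$ is a weak variance parameter of the unfoldings.
For $k=2$ one has $\un{\cdot}=\|\cdot\|$ and $\tau\le\sigma$, so that
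(\ref{eq:intro2}) becomes the matrix Freedman inequality, apart from the power of
the logarithm.

These inequalities extend exact tensor recovery to every basis and every order.
If $\lambda\le1$ is the largest unfolding norm of a basis element, then an
incoherent tensor with Tucker ranks at most $r$ is recovered once
$$
n\ge\big(\lambda\sqrt{rD}+r^{k-1}d\big)\polylog(d).
$$
For $k=3$ and $\lambda=1$ this is the rate of Yuan and Zhang, which therefore
holds in all bases. For cubic third order tensors, $\lambda$ can be of order
$d^{-1/2}$, and the requirement is then nearly linear in $d$. We show that the
term $\lambda\sqrt{rD}$ is necessary throughout this range.

The main idea is to approximate a multilinear form by the quadratic form of a
much larger symmetric matrix. Accuracy $\delta$ turns out to require a matrix
whose log-dimension is about $1/\delta$, rather than the $1/\delta^2$ suggested by
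averaging, and $1/\delta$ is what a chaining argument can afford. Tensor power
lifts appear in the work of Wein, El Alaoui and Moore (2019) and Hastings (2020)
on tensor PCA. Bounding the complexity of a function class by the log-dimension
of a state space goes back to Nayak (1999) and Aaronson (2007). Our variance
computation is a matrix counterpart of the Gaussian smoothing of Lata{\l}a (2006)
and Aden-Ali (2025), and chaining with truncation is in the spirit of Ossiander
(1987).

Section~\ref{sec:tools} collects the algebraic tools. Section~\ref{sec:main}
states the main results and derives the recovery theorem. The comparison
(\ref{eq:intro1}) is proved in Section~\ref{sec:mart}, and the Gaussian bound in
Section~\ref{sec:gauss}. Section~\ref{sec:disc} describes what remains open.

\section{Tensors and Quadratic Forms}\label{sec:tools}

Throughout, $k\ge3$ and $d_j\ge2$. We write $C$ for numerical constants, $C_k$
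for constants bounded by a fixed polynomial in $k$, and $C_{k,\beta}$ for
constants that also depend on $\beta$. The nuclear norm $\|\cdot\|_*$ is the dual
of the spectral norm, and
$\|\bX\|\le\un{\bX}\le\hs{\bX}\le\|\bX\|_*$.

Let $\scrS$ be the set of tensors $\psi=x_1\otimes\cdots\otimes x_k$ with unit
factors, each with a fixed factorization. Denote by
$\partial_j\bX(\psi)\in\R^{d_j}$ the contraction of $\bX$ with all factors of
$\psi$ except $x_j$. Taking a $1/(2k)$-net of each sphere gives a set
$\scrN\subset\scrS$ with
\begin{equation}\label{eq:net}
\log|\scrN|\le d\log(6k),\qquad
\|\bX\|\le2\max_{\psi\in\scrN}\ip{\bX}{\psi}\quad\hbox{for all }\bX .
\end{equation}

\subsection{Variance Parameters and Entropy}

For a centered Gaussian tensor $\bG$, put $|\bX|_G=(\E\ip{\bG}{\bX}^2)^{1/2}$ and
\begin{align*}
\sigma^2&=\max_j\ \max_{\psi\in\scrS}\ \E\|\partial_j\bG(\psi)\|^2,\\
\tau&=\max\big\{|\bX|_G:\ \hs{\bX}=1,\ X^{(j)}\hbox{ has rank one for some }j\big\}.
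\end{align*}
We may write $\bG=\bV(g)$, where $\bV$ is linear and $g$ is standard Gaussian in
$\R^D$. Then $\tau=\max_{\|a\|=1}\un{\bV(a)}$. A centered Gaussian vector $\xi$
satisfies $\E\|\xi\|^2\le3(\E\|\xi\|)^2$, so that
$|\psi|_G\le\sigma\le2\E\|\bG\|$ for $\psi\in\scrS$.

Let $N(F,\eps)$ be the least number of balls of radius $\eps$ that cover a set
$F$. Doubling the radius, we can always place their centers in $F$. For
$F\subset\R^m$, let $w(F)=\E\sup_{f\in F}\ip gf$. We use four standard facts,
all found in Ledoux and Talagrand (1991).
\begin{itemize}
\item {\it Sudakov's inequality.} An $\eps$-separated subset of $F$ has at most
$\exp(Cw(F)^2/\eps^2)$ points.
\item {\it The dual Sudakov inequality.} For a seminorm $|\cdot|$ on $\R^m$, the
Euclidean unit ball is covered by $\exp(C(\E|g|)^2/\eps^2)$ balls of
$|\cdot|$-radius $\eps$.
\item {\it Dudley's inequality}, combined with the volume bound for
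$\eps\le R/\sqrt m$. If $F\subset\R^m$ lies in a ball of radius $R$, then
\begin{equation}\label{eq:dudley}
\log N(F,\eps)\le R^2/\eps^2\ \hbox{ for all }\eps>0
\quad\Longrightarrow\quad w(F)\le CR\log(2m).
\end{equation}
\item {\it Talagrand's minoration} (their Theorem 4.15). If
$b=\E\sup_{f\in F}|\sum_i\varepsilon_if_i|$ for independent random signs
$\varepsilon_i$, then $F$ is covered by $\exp(Cb^2/\eps^2)$ translates of
$CbB_1+\eps B_2$, where $B_1$ and $B_2$ are the unit balls of $\ell_1$ and
$\ell_2$.
\end{itemize}
The adjoint of $\bV$ maps $(\scrS,|\cdot|_G)$ isometrically onto a set
$F\subset\R^D$ with $w(F)=\E\|\bG\|$, so these facts apply to $\scrS$.

\subsection{Subgradients and Coherence}

Let $P_j$ be the orthogonal projection onto the column space of $T^{(j)}$, let
$P_j^\perp=I-P_j$, and let $r$ be the largest rank of the $P_j$. Let $\calQ$ be
the sum of $P_1\otimes\cdots\otimes P_k$ and the $k$ projections obtained from it
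by replacing one $P_j$ with $P_j^\perp$. Its rank is at most $r^{k-1}d$. Put
$\calQ^\perp=\calI-\calQ$.

Fix a tensor $\bW$ in the range of $P_1\otimes\cdots\otimes P_k$ with $\|\bW\|=1$
and $\ip{\bW}{\bT}=\|\bT\|_*$. Yuan and Zhang (2016, Lemma 1; 2017, Theorem 1)
showed that such a $\bW$ exists and that, with $\kappa=2/\{k(k-1)\}$,
\begin{equation}\label{eq:subgrad}
\|\bT+\bDelta\|_*\ge\|\bT\|_*+\ip{\bW}{\bDelta}+\kappa\|\calQ^\perp\bDelta\|_*
\qquad\hbox{for all }\bDelta .
\end{equation}
We recall their argument, which applies to every such $\bW$. The operator
$\calQ^\perp$ is a sum, over pairs $j<j'$, of tensor products of projections with
factors $P_j^\perp$ and $P_{j'}^\perp$. Hence for $\|\bX\|\le\kappa$ and
$\psi\in\scrS$,
$$
\ip{\bW+\calQ^\perp\bX}{\psi}\le\prod_j\|P_jx_j\|
+\max_{j<j'}\|P_j^\perp x_j\|\,\|P_{j'}^\perp x_{j'}\|\le1 .
$$
Pairing $\bW+\calQ^\perp\bX$ with $\bT+\bDelta$ and maximizing over $\bX$ gives
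(\ref{eq:subgrad}).

Given an orthonormal basis $\{\bB_\omega:1\le\omega\le D\}$, define $\mu$,
$\alpha$ and $\lambda$ by
\begin{equation}\label{eq:coh}
\max_\omega\hs{\calQ\bB_\omega}^2=\frac{\mu r^{k-1}d}{D},\qquad
\max_\omega\ip{\bB_\omega}{\bW}^2=\frac{\alpha^2r}{D},\qquad
\max_\omega\un{\bB_\omega}=\lambda .
\end{equation}
The first two are the analogues in this basis of the coherence parameters of Yuan
and Zhang. The third depends on the basis alone.

\subsection{Quadratic Forms}

Matrix concentration enters through the following lemma. We write $\E_{i-1}$ for
conditional expectation given the past.

\begin{lemma}\label{lm:matrix}
{\rm(i)} Let $H_1,H_2,\ldots$ be finitely many symmetric $m\times m$ matrices, and
let $U$ be a set of unit vectors with $\sum_a\|H_a\phi\|^2\le s^2$ for
$\phi\in U$. For every $\eta>0$, the set $F=\{(\ip{\phi}{H_a\phi})_a:\phi\in U\}$
contains an $\eta s$-net of cardinality at most $\exp(C\eta^{-2}\log m)$.

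{\rm(ii)} Let $X_1,\ldots,X_n$ be an adapted sequence of $m\times m$ matrices with
$0\preceq X_i\preceq I$. With probability at least $1-e^{-t}$,
$$
\sum_iX_i\preceq2\sum_i\E_{i-1}X_i+(\log m+t)I .
$$
\end{lemma}

\begin{pf}{Lemma \ref{lm:matrix}}
Lieb's concavity theorem gives $\E\tr\exp(H+X)\le\tr\exp(H+\log\E e^X)$ for
symmetric matrices, with $H$ fixed and $X$ random (Tropp, 2012, Corollary 3.3).
Applying it conditionally, one term at a time, we get
$$
\E\tr\exp\Big(\sum_iX_i-\sum_i\log\E_{i-1}e^{X_i}\Big)\le m .
$$
In (ii), $\log\E_{i-1}e^{X_i}\preceq\E_{i-1}e^{X_i}-I\preceq2\E_{i-1}X_i$, and
Markov's inequality gives the claim. In (i), take $X_a=\theta g_aH_a$. The
largest eigenvalue of $\theta\sum g_aH_a-\theta^2\sum H_a^2/2$ then has mean at
most $\log m$, so that $w(F)\le\theta^{-1}\log m+\theta s^2/2$ for all
$\theta>0$. Thus $w(F)\le s\sqrt{2\log m}$, and Sudakov's inequality applies.
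\end{pf}

\subsection{Lifting}

We next represent linear functionals by matrices for which each unit vector has
an approximate joint eigenvector.

\begin{lemma}\label{lm:lift}
For integers $m,\ell\ge1$, there is a linear map $u\mapsto A(u)$ from $\R^m$ to
the operators on $(\R^{m+1})^{\otimes\ell}$ with the following property. For each
unit $x\in\R^m$ there are a unit vector $\phi_x$, a vector $\phi'_x$ and a linear
map $R_x$ such that, for all $u$,
$$
A(u)\phi_x=\ip ux(\phi_x+\phi'_x),\qquad A(u)^\top\phi_x=\ip ux\phi_x+R_xu .
$$
Both $\phi_x'$ and the range of $R_x$ are orthogonal to $\phi_x$, and
$\|\phi'_x\|^2=1/\ell$, $\|R_x\|^2\le2/\ell$.
\end{lemma}

\begin{pf}{Lemma \ref{lm:lift}}
Adjoin to $\R^m$ an orthogonal unit vector $e_0$. Put $z_\pm=(e_0\pm x)/\sqrt2$
and $\phi_x=z_+^{\otimes\ell}$. Let $A(u)$ be the average, over the $\ell$
factors, of $2e_0u^\top$ acting on that factor alone. We have
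$$
2e_0u^\top z_+=\ip ux(z_++z_-),\qquad
2ue_0^\top z_+=\ip uxz_++\sqrt2(I-z_+z_+^\top)u .
$$
In each identity the second term is orthogonal to $z_+$. The $\ell$ vectors
obtained by placing it in the different factors are therefore orthogonal to
$\phi_x$ and to each other, which gives the stated norms.
\end{pf}

The error in the first identity of Lemma~\ref{lm:lift} depends on $u$ only
through $\ip ux$. This is the reason that unfolding norms, rather than
Hilbert-Schmidt norms, appear in our results.

The {\it spectral law} of a symmetric matrix $H$ at a unit vector $\Phi$ is the
law of a variable $\xi$ with $\E f(\xi)=\ip{\Phi}{f(H)\Phi}$ for all $f$. Define
$$
\gamma(\bZ,\psi)=\sum_{j=1}^k\|\partial_j\bZ(\psi)\|^2+\hs{\bZ}^2/D .
$$

\begin{lemma}\label{lm:est}
For each integer $\ell\ge1$ there are a Euclidean space $\calH$ with
$\log\dim\calH\le C_k\ell\log^2d$, unit vectors $\Phi_\psi\in\calH$ for
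$\psi\in\scrS$, and symmetric operators $H(\bZ)$ on $\calH$, continuous in $\bZ$,
with the following property. If $\un{\bZ}\le1$ and $\xi$ has the spectral law of
$H(\bZ)$ at $\Phi_\psi$, then
\begin{equation}\label{eq:est}
\E\big(|\xi-\ip{\bZ}{\psi}|-1/\ell\big)_+^2\le\gamma(\bZ,\psi)/\ell .
\end{equation}
\end{lemma}

\begin{pf}{Lemma \ref{lm:est}}
Write $z=\ip{\bZ}{\psi}$ and $\Gamma=\sum_j\|\partial_j\bZ(\psi)\|^2$, so that
$z^2\le\Gamma$. Apply Lemma~\ref{lm:lift} in each mode with a parameter
$\ell'\ge2k$. Put $\Phi=\phi_{x_1}\otimes\cdots\otimes\phi_{x_k}$ and
$$
B=\sum_{i_1,\ldots,i_k}\bZ(i_1,\ldots,i_k)\,
A(e_{i_1})\otimes A(e_{i_2})^\top\otimes\cdots\otimes A(e_{i_k})^\top .
$$
Then $\ip{\Phi}{B\Phi}=z$. For $J\subseteq\{2,\ldots,k\}$, let $\bZ_J$ be the
contraction of $\bZ$ with the $x_j$, $j\notin J$. The first mode is always
contracted, so $\hs{\bZ_J}\le\|Z^{(1)}\|$. Expanding by Lemma~\ref{lm:lift} into
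orthogonal terms gives
\begin{align*}
\|B\Phi\|^2&\le(1+1/\ell')\sum_{J}(2/\ell')^{|J|}\hs{\bZ_J}^2,\\
\|B^\top\Phi\|^2&\le(1+1/\ell')^{k-1}\big(z^2+2\|\partial_1\bZ(\psi)\|^2/\ell'\big).
\end{align*}
In the first sum, the empty set contributes $z^2$, the singletons at most
$2\Gamma/\ell'$, and the other sets at most $(2k/\ell')^2\un{\bZ}^2$. Hence the
spectral law of $H_0=(B+B^\top)/2$ at $\Phi$ has mean $z$ and variance
$$
v^2=\|H_0\Phi\|^2-z^2\le C_k\big(\Gamma/\ell'+\un{\bZ}^2/\ell'^2\big)
\le\big(\Gamma/\ell+\un{\bZ}^2/\ell^2\big)/64,
$$
where the last step holds for a suitable $\ell'\le C_k\ell$.

Let $m$ be the least odd integer with $2^m\ge2D$. On the $m$-fold tensor power of
the space, the $m$ copies of $H_0$ commute. Let $H(\bZ)$ be their median, taken
in a common eigenbasis, and let $\Phi_\psi=\Phi^{\otimes m}$. The log-dimension is
$m\ell'\sum_j\log(d_j+1)\le C_k\ell\log^2d$. Now $\xi$ is the median of $m$
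independent variables with mean $z$ and variance $v^2$. By Chebyshev's inequality
and a union bound, $\P\{|\xi-z|>s\}\le(2v/s)^m$, and therefore
$$
\E(|\xi-z|-4v)_+^2\le\int_{4v}^\infty2s(2v/s)^m\,ds\le32v^22^{-m}
\le\frac{\Gamma+\hs{\bZ}^2}{4D\ell}.
$$
Finally $4v\le1/\ell+\sqrt{\Gamma/\ell}/2$, so that
$(|\xi-z|-1/\ell)_+^2\le2(|\xi-z|-4v)_+^2+\Gamma/(2\ell)$. This proves
(\ref{eq:est}).
\end{pf}

\section{Concentration and Exact Tensor Recovery}\label{sec:main}

We can now state the main results. The first compares a tensor martingale with a
Gaussian tensor.

\begin{theorem}\label{th:comp}
Let $\bZ_1,\ldots,\bZ_n$ be a martingale difference sequence in
$\R^{d_1\times\cdots\times d_k}$ with $\un{\bZ_i}\le L$, and let
$\bS=\sum_i\bZ_i$. Let $\bG$ be a centered Gaussian tensor such that, almost
surely,
\begin{equation}\label{eq:var}
\sum_{i=1}^n\E_{i-1}\ip{\bZ_i}{\bX}^2\le|\bX|_G^2\qquad\hbox{for all }\bX .
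\end{equation}
Then for every $t\ge0$,
\begin{equation}\label{eq:upper}
\P\Big\{\|\bS\|>C_k\big(\E\|\bG\|+L\big)(\log^2d+t)\log d\Big\}\le e^{-t}.
\end{equation}
If the $\bZ_i$ are independent and $\bG$ has the same covariance as $\bS$, then
also
\begin{equation}\label{eq:lower}
\E\|\bG\|\le C_k\big(\E\|\bS\|+L\big)\log^2d .
\end{equation}
\end{theorem}

The second estimates the Gaussian term.

\begin{theorem}\label{th:gauss}
Every centered Gaussian tensor satisfies
$\sigma/2\le\E\|\bG\|\le C_k(\sigma+\tau)\log^4d$.
\end{theorem}

Together they give a Bernstein--Freedman inequality.

\begin{corollary}\label{cor:bern}
For a martingale as in Theorem~\ref{th:comp} and any $\beta>0$, with probability
at least $1-d^{-\beta}$,
$$
\|\bS\|\le C_{k,\beta}\big\{(\sigma+\tau)\log^7d+L\log^3d\big\}.
$$
\end{corollary}

When $\bG$ has the covariance of $\bS$, we have $\E\|\bS\|^2\ge\sigma^2$. The
corollary is then sharp up to logarithmic factors whenever $\tau+L=O(\sigma)$.
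As an example, let $q\ge5$ be prime, take indices modulo $q$, and let
$$
\bS=\sum_{i}\varepsilon_i\sum_{h}e_{i+h}\otimes e_{i+2h}\otimes e_{i+3h}
$$
with independent random signs $\varepsilon_i$. Any two of $i,i+h,i+2h,i+3h$
determine the others, so $\sigma=\tau=L=1$ and $\|\bS\|\le\polylog(q)$ with high
probability. Each summand has Hilbert-Schmidt norm $\sqrt q$, and each unfolding
of $\bS$ has norm $\sqrt q$.

We turn to recovery. Let $\calP_\Omega$ be the orthogonal projection onto the
span of $\{\bB_\omega:\omega\in\Omega\}$, and consider the program
\begin{equation}\label{eq:prog}
\min_{\bX}\|\bX\|_*\qquad\hbox{subject to }\calP_\Omega\bX=\calP_\Omega\bT .
\end{equation}

\begin{theorem}\label{th:rec}
Let $\bT\ne0$, let $\{\bB_\omega\}$ be any orthonormal basis, and define
$\mu,\alpha,\lambda$ by (\ref{eq:coh}). Let $\Omega$ be a uniformly sampled subset
of $\{1,\ldots,D\}$ of size
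\begin{equation}\label{eq:size}
n\ge C_{k,\beta}\Big\{\alpha\lambda\sqrt{rD}\,\log^4d+\alpha^2rd\log^7d
+\mu r^{k-1}d\log^2d\Big\}.
\end{equation}
Then $\bT$ is the unique solution of (\ref{eq:prog}) with probability at least
$1-d^{-\beta}$.
\end{theorem}

In the rest of this section we deduce Theorem~\ref{th:rec} from
(\ref{eq:upper}), using the golfing scheme of Gross (2011) as adapted by Yuan and
Zhang (2016).

\subsection{Constructing a Dual Certificate}

Draw $n$ independent uniform indices $\omega_i$, and complete the set of their
values at random to a set $\Omega$ of size $n$. This $\Omega$ is uniformly
distributed. Let $n_2\le C_k\log d$ be the least integer with
$2^{n_2}\ge8D^{3/2}/\kappa$. Form $n_2$ disjoint batches of
$n_1=\lfloor n/n_2\rfloor$ indices, and put
$$
\calR_s=\calI-\frac D{n_1}\sum_{i\in{\rm batch}\ s}\calP_{\{\omega_i\}},\qquad
\bW_0=\bW,\qquad\bW_s=\calQ\calR_s\bW_{s-1}.
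$$
The certificate is
\begin{equation}\label{eq:cert}
\bY=\sum_{s=1}^{n_2}(\calI-\calR_s)\bW_{s-1}
=\bW-\bW_{n_2}-\calQ^\perp\sum_{s=1}^{n_2}\calR_s\bW_{s-1}.
\end{equation}
It lies in the range of $\calP_\Omega$. Write
$\|\bX\|_B=\max_\omega|\ip{\bB_\omega}{\bX}|$.

\begin{lemma}\label{lm:golf}
Assume (\ref{eq:size}). For each $s$ and each fixed $\bX$, with probability at
least $1-d^{-\beta}/n_2$,
$$
\|\calQ\calR_s\calQ\|\le\frac12,\qquad
\|\calQ\calR_s\bX\|_B\le\frac12\|\bX\|_B,\qquad
\|\calR_s\bX\|\le\frac{\kappa\|\bX\|_B}{4\|\bW\|_B},
$$
where the first norm is the operator norm induced by $\hs{\cdot}$.
\end{lemma}

\begin{pf}{Lemma \ref{lm:golf}}
Let $m=\mu r^{k-1}d$ and assume $\|\bX\|_B=1$. The operators
$D\calQ\calP_{\{\omega_i\}}\calQ$ are positive semidefinite, with mean $\calQ$ and
norm at most $m$. For each $\omega$, the variables
$D\ip{\calQ\bB_\omega}{\bB_{\omega_i}}\ip{\bB_{\omega_i}}{\bX}$ have mean
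$\ip{\calQ\bB_\omega}{\bX}$, and their absolute values and second moments are at
most $m$. Since $n_1\ge C_{k,\beta}m\log d$, the first two claims follow from the
matrix and scalar Bernstein inequalities, with a union bound over $\omega$.

Next, $\calR_s\bX$ is the sum of the independent centered tensors
$\bZ_i=(\bX-D\ip{\bB_{\omega_i}}{\bX}\bB_{\omega_i})/n_1$, and
$\un{\bZ_i}\le2\lambda D/n_1$. Condition (\ref{eq:var}) holds when $\bG$ has
independent entries of variance $D/n_1$, and then
$\E\|\bG\|\le C_k\sqrt{dD/n_1}$ by (\ref{eq:net}). By (\ref{eq:upper}), with the
required probability,
$$
\|\bW\|_B\|\calR_s\bX\|\le C_{k,\beta}\,\alpha\sqrt r
\Big(\sqrt{d/n_1}+\lambda\sqrt D/n_1\Big)\log^3d .
$$
Under (\ref{eq:size}) this is at most $\kappa/4$.
\end{pf}

\subsection{Proof of Theorem \ref{th:rec}}

Since $\bW_{s-1}$ is independent of $\calR_s$, we may apply Lemma~\ref{lm:golf}
with $\bX=\bW_{s-1}$ for every $s$. With probability at least $1-d^{-\beta}$, all
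its conclusions hold. In that case $\|\bW_s\|_B\le2^{-s}\|\bW\|_B$ for all $s$,
and
$$
\Big\|\sum_s\calR_s\bW_{s-1}\Big\|\le\frac\kappa2,\qquad
\hs{\bW_{n_2}}\le2^{-n_2}\sqrt D\le\frac{\kappa}{8D}.
$$
Suppose that $\calP_\Omega\bDelta=0$. Then $\calR_1\bDelta=\bDelta$, so
$\calQ\bDelta=\calQ\calR_1\calQ\bDelta+\calQ\calR_1\calQ^\perp\bDelta$. As
$\|\calR_1\|\le D$, it follows that
\begin{equation}\label{eq:inj}
\hs{\calQ\bDelta}\le2D\|\calQ^\perp\bDelta\|_* .
\end{equation}
Also $\ip{\bY}{\bDelta}=0$, so (\ref{eq:cert}) gives
$$
|\ip{\bW}{\bDelta}|\le\hs{\bW_{n_2}}\hs{\calQ\bDelta}
+\frac\kappa2\|\calQ^\perp\bDelta\|_*\le\frac{3\kappa}4\|\calQ^\perp\bDelta\|_* .
$$
By (\ref{eq:subgrad}), $\|\bT+\bDelta\|_*>\|\bT\|_*$ unless
$\calQ^\perp\bDelta=0$, in which case $\bDelta=0$ by (\ref{eq:inj}).
\hfill$\square$

\subsection{Sharpness of the Dependence on the Basis}

Let $k=3$ and $d_1=d_2=d_3=2^s$. Take $\bT=\sum_{i\le r}u_i\otimes v_i\otimes w_i$,
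where $(u_i)$, $(v_i)$ and $(w_i)$ are independent, uniformly distributed
orthonormal frames. Then $\|\bT\|_*=r$ and $\hs{\bT}=\sqrt r$, and we may take
$\bW=\bT$.

This tensor is incoherent in any fixed basis with high probability. Indeed,
contraction with an independent uniform unit vector multiplies a Hilbert-Schmidt
norm by at most $C\sqrt{(\log d)/d}$, except with probability $d^{-10}$. Since
$\hs{\calQ\bB_\omega}^2$ is at most a sum of $3r^2$ squared norms of double
contractions of $\bB_\omega$, we get $\mu\le C\log^2d$. Given $(v_i)$ and $(w_i)$,
the coefficient $\ip{\bB_\omega}{\bT}$ is a linear function of the frame $(u_i)$,
of norm at most $C\sqrt r(\log d)/d$. Concentration on the orthogonal group then
gives $\alpha\le C\log^{3/2}d$. By Theorem~\ref{th:rec},
$(\lambda\sqrt{rD}+r^2d)\,\polylog(d)$ coefficients suffice.

For the converse, index coordinates by ${\mathbb F}_2^s$ and fix a subgroup $H$.
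The tensors
$$
|H|^{-1/2}\sum_{h\in H}\chi(h)\,e_{a+h}\otimes e_{b+h}\otimes e_{c+h}
$$
form an orthonormal basis as $\chi$ ranges over the characters of $H$ and
$(a,b,c)$ over coset representatives of $\{(h,h,h):h\in H\}$. Here
$\lambda=|H|^{-1/2}$ and $\|\bB_\omega\|_*\le1/\lambda$, so that for each $\bT$ as
above,
$$
\E\|\calP_\Omega\bT\|_*\le\frac n{\lambda D}\sum_\omega|\ip{\bB_\omega}{\bT}|
\le\frac{n\sqrt r}{\lambda\sqrt D}.
$$
The tensor $\calP_\Omega\bT$ is feasible in (\ref{eq:prog}). By Markov's
inequality, $\bT$ is therefore a solution with probability at most
$n/(\lambda\sqrt{rD})$. Thus the term $\lambda\sqrt{rD}$ is necessary at each of
the values $\lambda=1,2^{-1/2},\ldots,d_1^{-1/2}$.

\section{Concentration Inequalities for Tensor Martingales}\label{sec:mart}

We now prove Theorem~\ref{th:comp}. The small terms of $\ip{\bS}{\psi}$ can be
treated by a union bound. The difficulty is to control the large terms for all
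$\psi$ at once.

\subsection{Counting Large Terms}

\begin{lemma}\label{lm:count}
Assume (\ref{eq:var}), $L\le1$ and $\sigma\le2$. Let $0<\delta\le1$ and $t\ge1$.
With probability at least $1-(k+1)e^{-t}$, for all $\psi,\psi'\in\scrS$,
$$
\#\big\{i:|\ip{\bZ_i}{\psi-\psi'}|>\delta\big\}
\le\frac{32|\psi-\psi'|_G^2}{\delta^2}+\frac{C_k(\log^2d+t)}{\delta}.
$$
\end{lemma}

\begin{pf}{Lemma \ref{lm:count}}
By (\ref{eq:var}), $\sum_i\E_{i-1}\|\partial_j\bZ_i(\psi)\|^2\le\sigma^2$. Apply
Lemma~\ref{lm:matrix}(ii) to the matrices $Z_i^{(j)\top}Z_i^{(j)}$, and evaluate
at $\bigotimes_{j'\ne j}x_{j'}$. With probability at least $1-ke^{-t}$,
$$
\sum_i\|\partial_j\bZ_i(\psi)\|^2\le2\sigma^2+\log D+t
\qquad\hbox{for all $j$ and $\psi$}.
$$
Moreover, $\hs{\bZ}^2/D$ is the average of
$\ip{\bZ}{\psi}^2\le\|\partial_1\bZ(\psi)\|^2$ over the canonical basis. On this
event, therefore,
\begin{equation}\label{eq:gamma}
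\sum_i\gamma(\bZ_i,\psi)+\sum_i\E_{i-1}\gamma(\bZ_i,\psi)\le C_k(\log d+t)
\qquad\hbox{for all }\psi\in\scrS .
\end{equation}

Apply Lemma~\ref{lm:est} with $\ell=\lceil16/\delta\rceil$. By (\ref{eq:est}),
$\xi$ differs from $\ip{\bZ}{\psi}$ by more than $\delta/8$ with probability at
most $16\gamma(\bZ,\psi)/\delta$. Let $X_i$ be the spectral projection of
$H(\bZ_i)\otimes I-I\otimes H(\bZ_i)$ for the eigenvalues outside
$[-\delta/2,\delta/2]$. It does not depend on $\psi$ or $\psi'$. Put
$$
p_i=\ip{\Phi_\psi\otimes\Phi_{\psi'}}{X_i(\Phi_\psi\otimes\Phi_{\psi'})},\qquad
\theta_i=16\{\gamma(\bZ_i,\psi)+\gamma(\bZ_i,\psi')\}/\delta .
$$
For a given value of $\bZ_i$, the number $p_i$ is the probability that
$|\xi-\xi'|>\delta/2$, where $\xi$ and $\xi'$ are independent with the spectral
laws of $H(\bZ_i)$ at $\Phi_\psi$ and $\Phi_{\psi'}$. Their difference is within
$\delta/4$ of $\ip{\bZ_i}{\psi-\psi'}$, except with probability at most
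$\theta_i$. Hence
$$
\ind\{|\ip{\bZ_i}{\psi-\psi'}|>\delta\}\le p_i+\theta_i,\qquad
p_i\le16\ip{\bZ_i}{\psi-\psi'}^2/\delta^2+\theta_i .
$$
By Lemma~\ref{lm:matrix}(ii), with probability at least $1-e^{-t}$,
$$
\sum_ip_i\le2\sum_i\E_{i-1}p_i+C_k\delta^{-1}\log^2d+t
\qquad\hbox{for all }\psi,\psi' .
$$
The last two displays, together with (\ref{eq:var}) and (\ref{eq:gamma}), give
the lemma.
\end{pf}

\subsection{Proof of the Upper Bound in Theorem \ref{th:comp}}

By homogeneity, assume $\E\|\bG\|+L=1$, so that $\sigma\le2$. Let $t\ge1$. Take
$\scrN$ from (\ref{eq:net}), and let $q^*\le C\log d$ be the least positive
integer with $2^{q^*}\ge\log|\scrN|$. By Sudakov's inequality, there are maps
$\pi_q:\scrN\to\scrN$, $0\le q\le q^*$, such that $\pi_0$ is constant,
$\pi_{q^*}$ is the identity, and
$$
\log|\pi_q(\scrN)|\le2^q,\qquad|\psi-\pi_q\psi|_G^2\le C2^{-q}.
$$
Let $\delta_q=2^{1-q}$, and let $[x]_b$ be the point of $[-b,b]$ nearest to $x$.
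For $\psi\in\scrN$ and $\|\bZ\|\le1$, write $f=\ip{\bZ}{\psi}$ and
$f_q=\ip{\bZ}{\pi_q\psi}$. Define a remainder $h=h(\bZ)$ by
\begin{equation}\label{eq:chain}
f=f_0+\sum_{q=1}^{q^*}[f_q-f_{q-1}]_{3\delta_q}+h .
\end{equation}
We claim that
\begin{equation}\label{eq:rem}
|h|\le8\sum_{q=1}^{q^*}\delta_q\,\ind\{|f-f_q|>\delta_q\}.
\end{equation}
Note that $|f-f_0|\le\delta_0$ and $\delta_q+\delta_{q-1}=3\delta_q$. If
$|f-f_q|\le\delta_q$ for all $q$, no term is truncated and $h=0$. Otherwise, let
$q_0\ge1$ be the first index at which this fails. No term with $q<q_0$ is
truncated, so
$$
|h|\le|f-f_{q_0-1}|+3\sum_{q\ge q_0}\delta_q\le8\delta_{q_0}.
$$
This proves (\ref{eq:rem}).

Now evaluate (\ref{eq:chain}) at $\bZ=\bZ_i$, subtract from each term its
conditional mean, and sum over $i$. The left-hand side becomes $\ip{\bS}{\psi}$.
As $\psi$ varies, the $q$th truncated term gives at most $\exp(2^{q+1})$ scalar
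martingales. Their increments are at most $6\delta_q$ in absolute value, and
their predictable variances are at most $C2^{-q}$ by (\ref{eq:var}). By
Freedman's inequality and a union bound, with probability at least $1-e^{-t}$ all
of them are at most
$$
C\sqrt{2^{-q}(2^{q+1}+t)}+C2^{-q}(2^{q+1}+t)\le Ct .
$$
The same bound holds for the single martingale given by $f_0$.

For the remainder, (\ref{eq:rem}), Chebyshev's inequality and (\ref{eq:var}) give
$$
\sum_i\E_{i-1}|h(\bZ_i)|\le8\sum_q|\psi-\pi_q\psi|_G^2/\delta_q\le Cq^* .
$$
On the events of Lemma~\ref{lm:count} for $\delta_1,\ldots,\delta_{q^*}$, we also
have, for all $\psi\in\scrN$,
$$
\sum_i|h(\bZ_i)|\le\sum_q\big\{C2^{-q}/\delta_q+C_k(\log^2d+t)\big\}
\le C_kq^*(\log^2d+t).
$$
In view of (\ref{eq:net}), $\|\bS\|\le C_kq^*(\log^2d+t)$ except with probability
$(k+2)(q^*+1)e^{-t}$. Replacing $t$ by $t+\log\{(k+2)(q^*+1)\}$ yields
(\ref{eq:upper}). \hfill$\square$

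\subsection{Proof of the Lower Bound in Theorem \ref{th:comp}}

Assume now that $\E\|\bS\|+L=1$. The Hoffmann-J{\o}rgensen inequality (Ledoux and
Talagrand, 1991, Proposition 6.8) gives
$\E\|\bS\|^2\le C(\E\|\bS\|+L)^2$, so $\sigma\le C$. Let $\nu$ be the sum of the
laws of the $\bZ_i$. Then $|\bX|_G$ is the $L_2(\nu)$ norm of
$\bZ\mapsto\ip{\bZ}{\bX}$, and $\int\gamma(\bZ,\psi)\,d\nu\le(k+1)\sigma^2$.

Fix $\psi_0\in\scrS$ and $0<\eps\le2\sigma$. Let $\scrP\subset\scrS$ be an
$\eps/2$-separated set within distance $\eps$ of $\psi_0$, in the seminorm
$|\cdot|_G$. We shall show that
\begin{equation}\label{eq:local}
\log|\scrP|\le C_k\eps^{-2}\log^2d .
\end{equation}
Applying this with $\eps=2\sigma,\sigma,\sigma/2,\ldots$ in turn gives
$\log N(\scrS,\eps)\le C_k\eps^{-2}\log^2d$ for all $\eps$. Then (\ref{eq:lower})
follows from (\ref{eq:dudley}).

Use Lemma~\ref{lm:est} with $\ell=\lceil K/\eps^2\rceil$, where $K$ is a
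sufficiently large numerical multiple of $k$. The function
$e_\psi(\bZ)=\{\gamma(\bZ,\psi)/\ell\}^{1/2}$ then has $L_2(\nu)$ norm at most
$\eps/16$. With $\eta(x)=x-[x]_{1/\ell}$, define
$$
F(\bZ)=\eta\big(H(\bZ)-\ip{\bZ}{\psi_0}I\big),\qquad
u_\psi(\bZ)=\ip{\Phi_\psi}{F(\bZ)\Phi_\psi}.
$$
Since $|\eta(x)|=(|x|-1/\ell)_+$ and $|\eta(x)-x|\le1/\ell$, (\ref{eq:est})
implies
\begin{align}
\|F(\bZ)\Phi_\psi\|&\le|\ip{\bZ}{\psi-\psi_0}|+e_\psi(\bZ),\label{eq:F1}\\
|u_\psi(\bZ)-\ip{\bZ}{\psi-\psi_0}|&\le2/\ell+e_\psi(\bZ).\label{eq:F2}
\end{align}
By (\ref{eq:F1}), $\int\|F\Phi_\psi\|^2d\nu\le4\eps^2$ for $\psi\in\scrP$. Expand
$F$ in an orthonormal basis of the span of its entries in $L_2(\nu)$, and apply
Lemma~\ref{lm:matrix}(i) to the coefficient matrices. This divides $\scrP$ into
at most $\exp(C_k\ell\log^2d)$ classes, within each of which the functions
$u_\psi$ are at $L_2(\nu)$ distance at most $\eps/8$. It remains to bound the size
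of a class.

Let $\psi\ne\psi'$ belong to one class. By (\ref{eq:F2}), the function
$(|\ip{\bZ}{\psi-\psi'}|-4/\ell)_+$ has $L_2(\nu)$ norm at most $\eps/4$. As
$|\psi-\psi'|_G\ge\eps/2$, the random variable
$$
\Lambda(\psi,\psi')=\sum_i\min\big\{|\ip{\bZ_i}{\psi-\psi'}|,\,4/\ell\big\}^2
$$
has mean at least $\eps^2/16$. By Chernoff's inequality, it is smaller than
$\eps^2/32$ with probability at most $e^{-t}$, where $t=\eps^2\ell^2/2048$.

Suppose that a class contains $M=\lfloor e^{t/2}\rfloor$ distinct points. With
probability at least $1/2$, all their pairs satisfy $\Lambda\ge\eps^2/32$. By
symmetrization, $b=\E_\varepsilon\|\sum_i\varepsilon_i\bZ_i\|$ has mean at most
$2$, so $b\le5$ with probability at least $3/5$. Fix a realization with both
properties. By Talagrand's minoration, the $M$ vectors $(\ip{\bZ_i}{\psi})_{i\le n}$
are covered by $\exp(C/\eps^2)$ translates of $CB_1+(\eps/32)B_2$. Two of them in
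the same translate would have
$$
\Lambda\le2(4/\ell)(2C)+2(\eps/16)^2<\eps^2/32
$$
for large $K$. Hence $M\le\exp(C/\eps^2)$. This is impossible for large $K$,
because $t\ge K^2/(2048\eps^2)$ and $\eps\le C$. Every class thus has at most
$e^{t/2}\le\exp(C_k/\eps^2)$ points, and (\ref{eq:local}) follows.
\hfill$\square$

\section{Concentration Inequalities for Gaussian Tensors}\label{sec:gauss}

\subsection{Entropy Bounds}

The proof of Theorem~\ref{th:gauss} rests on an entropy bound for the range of a
matrix-valued bilinear map. We obtain it by lifting a high power of the matrix.
This step was suggested by the long chains that Kothari and Manohar (2024) use to
study locally correctable codes.

\begin{lemma}\label{lm:entropy}
Let $M$ be a bilinear map from $\R^{m_1}\times\R^{m_2}$ to the symmetric
$m_3\times m_3$ matrices, and let $m=m_1+m_2+m_3$. Let $U_1,U_2$ be sets of unit
vectors such that
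$$
\sum_bM(e_b,y)^2\preceq K^2I,\qquad\sum_cM(x,e_c)^2\preceq K^2I
\qquad\hbox{for all }x\in U_1,\ y\in U_2 .
$$
Then, in the operator norm, $\scrM=\{M(x,y):x\in U_1,y\in U_2\}$ satisfies
$$
\log N(\scrM,\eps)\le C(K/\eps)^2\log^4m\qquad\hbox{for all }\eps>0 .
$$
\end{lemma}

\begin{pf}{Lemma \ref{lm:entropy}}
Assume $K=1$, so that the elements of $\scrM$ have norm at most $1$. Let $p$ be
the least odd integer with $p\ge\log m$, and write $\|\cdot\|_s$ for the Schatten
$s$-norm. As $m_3^{1/p}\le e$, the set $\scrM$ lies in a $\|\cdot\|_{2p}$-ball of
radius $2$.

We shall prove the following claim. For $0<\rho\le2$, the part of $\scrM$ in a
$\|\cdot\|_{2p}$-ball of radius $\rho$ with symmetric center $M_0$ is covered by
$\exp(Cp^2\rho^{-2}\log m)$ such balls of radius $(63/64)^{1/(2p)}\rho$. The lemma
follows by iterating until the radius is at most $\eps$, because the values of
$\rho^{-2}$ along the way sum to at most $Cp/\eps^2$.

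\smallskip
{\it Step 1: lifting a power.} Write $Y=M(x,y)-M_0$, where $\|Y\|_{2p}\le\rho$.
Apply Lemma~\ref{lm:lift} with $\ell=\lceil5ep/\rho^2\rceil$, and put
$\Phi=\phi_x\otimes\phi_y$ and
$$
\widehat M=\sum_{b,c}M(e_b,e_c)\otimes A(e_b)^\top\otimes A(e_c)-M_0\otimes I\otimes I .
$$
For $v\in\R^{m_3}$,
$$
\widehat M(v\otimes\Phi)=Yv\otimes\Phi+\sum_bM(e_b,y)v\otimes Je_b,
$$
where $Ju=\ip ux\phi_x\otimes\phi'_y+R_xu\otimes(\phi_y+\phi'_y)$. The range of
$J$ is orthogonal to $\Phi$, and $\|J\|^2\le5/\ell$. In an orthonormal basis
$f_0=\Phi,f_1,f_2,\ldots$, we thus have
$\widehat M(v\otimes\Phi)=\sum_{a\ge0}E_av\otimes f_a$, where $E_0=Y$ and
\begin{equation}\label{eq:E}
E_a=M(J^\top f_a,y)\quad(a\ge1),\qquad\sum_{a\ge1}E_a^2\preceq(5/\ell)I .
\end{equation}
Take $p$ copies of the lifted space. Let $\widehat M_s$ act as $\widehat M$ on
$\R^{m_3}$ and the $s$th copy, and let $B=\widehat M_p\cdots\widehat M_1$. Regard
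$B$ as an $m_3\times m_3$ array of operators $B_{ij}$, which do not depend on $x$
or $y$. With $\Psi=\Phi^{\otimes p}$ and $\Theta(X)=\sum_{a\ge0}E_aXE_a$,
$$
\ip{\Psi}{B_{ij}\Psi}=(Y^p)_{ij},\qquad
\sum_{i,j}\|B_{ij}\Psi\|^2=\sum_{a_1,\ldots,a_p}\hs{E_{a_p}\cdots E_{a_1}}^2
=\tr\Theta^p(I).
$$

\smallskip
{\it Step 2: covering the powers.} Let $X\succeq0$. The eigenvalues of
$\sum_{a\ge1}E_aXE_a$ are obtained from those of $X$ through the matrix with
entries $\sum_{a\ge1}\ip{u_i}{E_av_j}^2$, where $(u_i)$ and $(v_j)$ are the two
eigenbases. By (\ref{eq:E}), its row and column sums are at most $5/\ell$. Hence
$\|\sum_{a\ge1}E_aXE_a\|_s\le(5/\ell)\|X\|_s$ for $1\le s\le\infty$. H\"older's
inequality now gives, for $0\le j<p$,
$$
\|\Theta(X)\|_{p/(j+1)}\le\big(\rho^2+5m_3^{1/p}/\ell\big)\|X\|_{p/j}
\le\rho^2(1+1/p)\|X\|_{p/j},
$$
with $p/0=\infty$. Therefore $\sum_{i,j}\|B_{ij}\Psi\|^2\le e\rho^{2p}$.
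Transposing $\widehat M$ exchanges the roles of $x$ and $y$, so the same bound
holds for $\sum_{i,j}\|B_{ij}^\top\Psi\|^2$.

Apply Lemma~\ref{lm:matrix}(i) to the operators $(B_{ij}+B_{ij}^\top)/2$, whose
log-dimension is at most $2p\ell\log m$. We obtain a family of at most
$\exp(Cp^2\rho^{-2}\log m)$ matrices $Y'$, each with $\|Y'\|_{2p}\le\rho$, such
that every $Y$ satisfies $\hs{Y^p-Y'^p}\le\rho^p/8$ for one of them.

\smallskip
{\it Step 3: moving the center.} We use the balls centered at $M_0$ and at the
points $M_0+Y'/(16p)$. Rescale $Y$ and $Y'$ so that $\rho=1$. If
$\tr Y^{2p}\le1/2$, the ball at $M_0$ suffices, so assume otherwise. Since $p$ is
odd, $|a|^{p-1}|a-b|\le2|a^p-b^p|$ for all real $a,b$. Let $(a_i,u_i)$ and
$(b_j,v_j)$ be the eigenpairs of $Y$ and $Y'$. By the Cauchy-Schwarz inequality,
$$
\tr Y^{2p-1}(Y-Y')=\sum_{i,j}\ip{u_i}{v_j}^2a_i^{2p-1}(a_i-b_j)
\le2\hs{Y^p}\hs{Y^p-Y'^p}\le\frac14 .
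$$
Thus $\tr Y^{2p-1}Y'\ge1/4$. Expanding the power, and bounding the terms of
degree at least two in $Y'$ by H\"older's inequality, we get
$$
\tr\Big(Y-\frac{Y'}{16p}\Big)^{2p}\le1-\frac1{32}+\Big(e^{1/8}-1-\frac18\Big)
\le\frac{63}{64}.
$$
This proves the claim.
\end{pf}

\subsection{Proof of Theorem \ref{th:gauss}}

The lower bound was noted in Section~\ref{sec:tools}. Put $K=\sigma+\tau$ and
write $\bG=\bV(g)$. For $a\in\R^D$ and $y\in\R^{d_3\times\cdots\times d_k}$, let
$M(a,y)$ be the $d_1\times d_2$ matrix obtained by contracting $\bV(a)$ with $y$.
If $\|a\|=1$, $\psi=x_1\otimes\cdots\otimes x_k\in\scrS$ and
$y=x_3\otimes\cdots\otimes x_k$, then
$$
\sum_b\|M(e_b,y)x_2\|^2=\E\|\partial_1\bG(\psi)\|^2\le\sigma^2,\qquad
\sum_c\|M(a,e_c)x_2\|^2=\|x_2^\top V(a)^{(2)}\|^2\le\tau^2 .
$$
The same bounds hold with $M^\top$ and $x_1$ in place of $M$ and $x_2$. So
Lemma~\ref{lm:entropy} applies to the symmetric dilation
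$\big(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\big)$, and these matrices
$M(a,y)$ have an operator norm $\eps$-net of cardinality at most
$\exp(C_kK^2\eps^{-2}\log^4d)$.

Each of them also satisfies $\hs{M(a,y)}\le\|V(a)^{(3)}\|\le\tau$. By Sudakov's
inequality, its image of the unit ball has an $\eps$-net of cardinality at most
$\exp(C\tau^2/\eps^2)$. Consequently, the set
$$
F_1=\{\partial_1\bV(a)(\psi):\|a\|=1,\ \psi\in\scrS\}
$$
of all vectors $M(a,y)x_2$ obeys $\log N(F_1,\eps)\le C_kK^2\eps^{-2}\log^4d$. By
(\ref{eq:dudley}), $w(F_1)\le C_kK\log^3d$. By symmetry, the same holds for the
set $F_j$ defined with $\partial_j$.

Let $|h|_j=\sup_{f\in F_j}\ip hf$. This seminorm on $\R^{d_j}$ is the largest
value of $|\cdot|_G$ at a rank-one tensor with $j$th factor $h$ and all other
factors of unit length. Changing one factor at a time, we find
$$
|\psi-\psi'|_G\le\sum_j|x_j-x_j'|_j\qquad\hbox{for }\psi,\psi'\in\scrS .
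$$
Since $\E|g|_j=w(F_j)$, the dual Sudakov inequality in each mode gives
$\log N(\scrS,\eps)\le C_kK^2\eps^{-2}\log^6d$. A final application of
(\ref{eq:dudley}) yields $\E\|\bG\|\le C_kK\log^4d$. \hfill$\square$

\section{Discussions}\label{sec:disc}

Theorem~\ref{th:comp} shows that, up to logarithmic factors, the spectral norm of
a sum of independent tensors is determined by its covariance, provided that no
summand has a large unfolding. Neither sparsity nor independence of the entries
is needed. For tensor recovery, it explains the two scales in the sample size.
The Gaussian term requires about $d$ observations. The size of a single summand
requires about $\lambda\sqrt D$, and is the source of the rate $d^{3/2}$ for third
order completion.

Our results have several limitations. We have not optimized the logarithmic
powers, and for the canonical basis the specialized results cited in the
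introduction have smaller ones. Theorem~\ref{th:rec} concerns sample size only,
since computing the tensor nuclear norm is NP-hard (Friedland and Lim, 2018).
Finally, we do not know whether, at a fixed order and with a larger logarithmic
power, $\un{\cdot}$ can be replaced by the spectral norm in
Theorem~\ref{th:comp}, or $\tau$ can be removed from Theorem~\ref{th:gauss}.
Removing $\tau$ would show that the tensor spectral norm has a polylogarithmic
type 2 constant. That question, raised by Bandeira et al.\ (2024), is not settled
here.

\end{document}
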